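# Minimal Controller Order in Quadratic-Exponential Coherent Quantum Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many dynamic variables a linear time-invariant coherent quantum controller needs in order to meet the stability and spectral constraints of the quadratic-exponential control problem of Vladimirov and Petersen. For a scalar criterion process, we derive a sum rule which bounds the product of the risk sensitivity parameter $\theta$ and the closed-loop susceptibility by the system order. We apply it to a free particle with a position sensor, a force actuator and a kinetic energy penalty. For this one-mode plant, the constraints can be met at every $\theta>0$, and the least controller order lies between $\theta/\pi$ and $\theta/\pi+8$. Thus the order admits no bound in terms of the plant, and the constant in the sum rule is sharp. At orders up to $\theta/\pi$, the quadratic-exponential functional itself is infinite over all long horizons, whereas any even order above $\theta/2+2$ can keep it finite over every horizon. For each $\theta$, we also find an open set of one-mode problems, including some with positive definite state and control penalties, in which the least order meeting the constraints lies between $\theta/\pi-1$ and $\theta+3$.

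**Key words.** Open quantum harmonic oscillator, coherent quantum feedback, risk-sensitive control, controller order, sum rule, one-sided polynomial approximation.

## 1. Introduction

Open quantum harmonic oscillators (OQHOs) obey linear quantum stochastic differential equations (QSDEs) of the Hudson–Parthasarathy calculus [5]. In coherent feedback control, one such oscillator regulates another through bosonic fields, and nothing is measured. Every pair of controller variables is then a physical mode, so the controller order is a hardware resource.

In the standard linear theories, this resource is fixed by the plant. A feasible classical risk-sensitive or $\mathcal H_\infty$ problem has a solution of the plant order [3, 16]. Coherent quantum $\mathcal H_\infty$ synthesis, which attenuates the disturbances entering the plant, also produces controllers of that order [6]. Higher orders are known to be needed for *optimality* in mixed $\mathcal H_2/\mathcal H_\infty$ control [9], but *feasibility* there is still decided at the plant order.

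Vladimirov and Petersen [14] formulated a coherent control problem for the quadratic-exponential functional (QEF), building on [13, 15]. Its cost is a frequency-domain integral, which is minimized subject to internal stability and a spectral constraint involving the risk sensitivity parameter $\theta$. For a controller of a given order, they found first-order optimality conditions and related them to a weighted version of the coherent quantum LQG (CQLQG) problem [11]. They also proposed iterations which start from a CQLQG controller. These results presuppose that the constraints can be met at the chosen order. We know of no earlier bound on the order which this requires.

The present paper shows that the required order can grow without bound for a single one-mode plant, and finds it up to an additive constant. The plant is a free particle, and its kinetic energy is penalized. For linear time-invariant controllers of even order $\nu$ with vacuum inputs, Theorem 6.1 gives the following.

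- If $\theta\ge\pi\nu$, every stabilizing controller violates the spectral constraint, and its QEF is infinite over all long horizons.
- If $\theta<\pi(\nu-6)$, there are controllers which are admissible in the sense of [14] and have arbitrarily small frequency-domain cost.
- If $\theta<2(\nu-2)$, the QEF can also be kept finite over every horizon, with an arbitrarily small growth rate.

Asymptotically, each controller mode therefore extends the feasible range of $\theta$ by exactly $2\pi$. By contrast, the mean square cost of the same plant can be made arbitrarily small with two modes. Theorem 7.1 shows that, for each $\theta$, lower and upper bounds linear in $\theta$ also hold on an open set of one-mode plants and weighting matrices.

The lower bound is an integral limitation in the tradition of Bode [1]. It combines the dispersion relations of linear response theory [8] with the logarithmic integral which Newman [10] used for rational approximation of $|x|$. It concerns the asymmetry of a quantum noise spectrum, which is the usual measure of effective temperature [2]. The closest related work is on modelling environments by finitely many damped modes. There, detailed balance is studied in [7], the mode count for a $1/|\omega|$ spectrum is found from a degree bound in [17], and the role of spectral zeros is described in [19]. Those papers do not treat feedback or the QEF. Our upper bound uses a polynomial majorant of the logarithmic mean, together with a controller which cancels the sensor back-action, an idea familiar in coherent feedback [18].

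Section 2 specifies the control problem. Section 3 relates the spectral constraint to the finite-horizon QEF and to the logarithmic mean. Section 4 proves the sum rule. Section 5 constructs controllers for the free particle, and Section 6 bounds their minimal order. Section 7 treats open sets of problems, and Section 8 concludes. Appendices A and B contain the polynomial majorant and a test for complete noncommutativity.

## 2. Coherent feedback with a quadratic-exponential criterion

We use the setting of [14]. The plant and controller variables $x$, $\xi$ have positive even dimensions $n$, $\nu$, and $\nu$ is called the *order* of the controller. They satisfy the canonical commutation relations (CCRs) $[x,x^{\mathrm T}]=2i\Theta_1$, $[\xi,\xi^{\mathrm T}]=2i\Theta_2$, $[x,\xi^{\mathrm T}]=0$, with nonsingular $\Theta_1,\Theta_2$, and the QSDEs

$$
\begin{aligned}
\mathrm dx&=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,& \mathrm dy&=Cx\,\mathrm dt+D\,\mathrm dw,\\
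\mathrm d\xi&=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,& \mathrm d\eta&=c\xi\,\mathrm dt+d\,\mathrm d\omega .
\end{aligned}\tag{2.1}
$$

The fields $w,\omega,y,\eta$ have even dimensions $m_1,m_2,p_1,p_2$. Their CCR matrices $J_1,J_2,\tilde J_1,\tilde J_2$ are block diagonal with blocks $\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The inputs $w,\omega$ are in the vacuum state, with the joint Ito matrix $I+iJ$, where $J:=\operatorname{diag}(J_1,J_2)$. The matrices $D,d$ select conjugate pairs of field components.

The plant is specified by a symmetric energy matrix $R_1$ and coupling matrices $M_1,L_1$:

$$
\begin{gathered}
A=2\Theta_1(R_1+M_1^{\mathrm T}J_1M_1+L_1^{\mathrm T}\tilde J_2L_1),\\
B=2\Theta_1M_1^{\mathrm T},\qquad C=2DJ_1M_1,\qquad E=2\Theta_1L_1^{\mathrm T}.
\end{gathered}\tag{2.2}
$$

The analogous parameterization of the controller is equivalent to the physical realizability (PR) conditions [6]

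$$
a\Theta_2+\Theta_2a^{\mathrm T}+bJ_2b^{\mathrm T}+e\tilde J_1e^{\mathrm T}=0,\qquad c\Theta_2+dJ_2b^{\mathrm T}=0.\tag{2.3}
$$

A linear change of $\xi$ turns any nonsingular $\Theta_2$ into any other, so we may choose $\Theta_2$ freely.

The criterion process $Z:=Nx+Kc\xi$ has dimension $r$, with given weighting matrices $N,K$. The closed-loop matrices

$$
\mathcal A:=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix},\quad
\mathcal B:=\begin{bmatrix}B&Ed\\eD&b\end{bmatrix},\quad
\mathcal C:=\begin{bmatrix}N&Kc\end{bmatrix},\quad
\Theta:=\operatorname{diag}(\Theta_1,\Theta_2)
$$

satisfy

$$
\mathcal A\Theta+\Theta\mathcal A^{\mathrm T}+\mathcal BJ\mathcal B^{\mathrm T}=0.\tag{2.4}
$$

A controller is *stabilizing* if $\mathcal A$ is Hurwitz, and the system is then taken in its invariant Gaussian state. Put

$$
F(s):=\mathcal C(sI-\mathcal A)^{-1}\mathcal B,\quad
\Phi(\lambda):=F(i\lambda)F(i\lambda)^*,\quad
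H(\lambda):=-iF(i\lambda)JF(i\lambda)^*.\tag{2.5}
$$

The matrix $H$ is Hermitian, $\Phi\pm H\succeq0$, and $iH$ is the function $\Psi$ of [14]. We have $\mathbf E(Z(t)Z(\tau)^{\mathrm T})=P(t-\tau)+i\Lambda(t-\tau)$, where $P$ and $\Lambda$ have the Fourier transforms $\Phi$ and $iH$, and

$$
\Lambda(t)=\mathcal C\mathrm e^{t\mathcal A}\Theta\mathcal C^{\mathrm T}=-\Lambda(-t)^{\mathrm T},\qquad t\ge0.\tag{2.6}
$$

Let $\mathcal P_T$, $\mathcal L_T$ be the integral operators on $L^2([0,T])$ with the kernels $P(t-\tau)$, $\Lambda(t-\tau)$.

For $\theta>0$, the QEF and the mean square cost are

$$
\Xi_{\theta,T}:=\mathbf E\exp\Big(\frac\theta2\int_0^TZ^{\mathrm T}Z\,\mathrm dt\Big),\qquad
\Upsilon_*:=\frac12\mathbf E(Z^{\mathrm T}Z)=\frac1{4\pi}\int_{\mathbb R}\operatorname{Tr}\Phi\,\mathrm d\lambda .
$$

With $\operatorname{tanhc}z:=(\tanh z)/z$, the problem [14, (4.9)] is to minimize

$$
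\Upsilon_\theta:=-\frac1{4\pi}\int_{\mathbb R}\ln\det\big((I-\theta\Phi\operatorname{tanhc}(\theta H))\cosh(\theta H)\big)\,\mathrm d\lambda\tag{2.7}
$$

over the stabilizing controllers which satisfy the spectral constraint

$$
\varrho_\theta:=\theta\sup_{\lambda\in\mathbb R}\lambda_{\max}\big(\Phi(\lambda)\operatorname{tanhc}(\theta H(\lambda))\big)<1.\tag{2.8}
$$

We call such controllers *feasible*. As in [14], a feasible controller is *admissible* if it also makes $Z$ completely noncommutative:

$$
\ker\mathcal L_T=\{0\}\quad\text{for all sufficiently large }T.\tag{2.9}
$$

The quantity $\varrho_\theta$ depends continuously on $F$ in the $\mathcal H_\infty$-norm and is unchanged by rescaling the frequency.

We take (2.7) as the definition of the cost. Its interpretation in [14, 15] as the growth rate of $\ln\Xi_{\theta,T}$ is not used below. Every statement about $\Xi_{\theta,T}$ is proved separately.

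## 3. Spectral constraint and the finite-horizon functional

The first lemma shows that a strict violation of (2.8) makes the QEF itself diverge. It does not assume (2.9).

**Lemma 3.1.** *For any stabilizing controller:*

*(i) if $\varrho_\theta>1$, then $\Xi_{\theta,T}=+\infty$ for all sufficiently large $T$;*

*(ii) if $\theta\|F\|_\infty^2<1$, then $\frac1T\ln\Xi_{\theta,T}\le\theta\Upsilon_*/(1-\theta\|F\|_\infty^2)$ for all $T>0$.*

*Proof.* The operator $\mathcal L_T$ is compact and skew self-adjoint. Hence $L^2([0,T],\mathbb R^r)$ is an orthogonal sum of invariant planes and of lines in $\ker\mathcal L_T$. Expanding $Z$ accordingly represents $\int_0^TZ^{\mathrm T}Z\,\mathrm dt$ as a sum of commuting nonnegative operators [15, Sections 4, 5]. A line in the kernel contributes the square of a variable which commutes with all the others.

Let $Q_j$ be the $j$th partial sum, and let $P_j,\Lambda_j$ be the compressions of $\mathcal P_T,\mathcal L_T$ to the corresponding subspace. By monotone convergence, $\mathbf E\mathrm e^{\theta Q_j/2}\uparrow\Xi_{\theta,T}$. With $K_j(\tau):=\operatorname{tanhc}(i\tau\Lambda_j)$, the Gaussian formula of [12, Theorem 5] states that

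$$
\mathbf E\mathrm e^{\tau Q_j/2}=\big(\det\cos(\tau\Lambda_j)\,\det(I-\tau P_jK_j(\tau))\big)^{-1/2}
\quad\text{if }\tau\lambda_{\max}(P_jK_j(\tau))<1.\tag{3.1}
$$

It is stated there for nonsingular $\Lambda_j$. Its proof by Gaussian randomization also covers commuting variables $z$, since $\mathrm e^{\tau z^2/2}$ is the average of $\mathrm e^{\sqrt\tau\alpha z}$ over a standard normal $\alpha$.

(i) Shift the time interval to $[-T/2,T/2]$ and extend $\mathcal P_T,\mathcal L_T$ by zero to $L^2(\mathbb R)$. These operators are uniformly bounded and converge strongly, as $T\to\infty$, to the convolutions with the symbols $\Phi$, $iH$. Put $\mathcal K_T:=\operatorname{tanhc}(i\theta\mathcal L_T)$. Then $\theta\mathcal K_T^{1/2}\mathcal P_T\mathcal K_T^{1/2}$ converges strongly to an operator of norm $\varrho_\theta$, so its norm exceeds $1$ for all large $T$.

Fix such a $T$. The above subspaces are invariant under $\mathcal K_T$ and have a dense union, so $\theta\lambda_{\max}(P_jK_j(\theta))>1$ for some $j$. Let $\tau_*<\theta$ be the least $\tau$ with $\tau\lambda_{\max}(P_jK_j(\tau))=1$. The right-hand side of (3.1) diverges as $\tau\uparrow\tau_*$, and the left-hand side is nondecreasing in $\tau$. Thus $\Xi_{\theta,T}=+\infty$.

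(ii) We have $\cos(\theta\Lambda_j)\succeq I$, $0\prec K_j\preceq I$, $\|P_j\|\le\|F\|_\infty^2$ and $\operatorname{Tr}P_j\le2T\Upsilon_*$. The bound follows from (3.1) and the inequality $-\ln(1-u)\le u/(1-u)$. ∎

Now let $r=1$. Then $\Phi$ is even, $H$ is odd, and $S:=\Phi+H$ is nonnegative. Denote the logarithmic mean by

$$
\operatorname{lm}(u,v):=\int_0^1u^tv^{1-t}\,\mathrm dt\le\frac{u+v}2,\qquad u,v\ge0 .
$$

It equals $(u-v)/\ln(u/v)$ for distinct positive $u,v$.

**Lemma 3.2.** *Let $r=1$. At any frequency,*

$$
\theta\Phi\operatorname{tanhc}(\theta H)<1\iff\theta\operatorname{lm}(S(\lambda),S(-\lambda))<1.\tag{3.2}
$$

*Where $H\ne0$, both conditions are equivalent to $\theta|H|<\operatorname{artanh}(|H|/\Phi)$. The same equivalences hold with nonstrict inequalities. Moreover, a feasible controller satisfies*

$$
0\le\Upsilon_\theta\le\theta\Upsilon_*/(1-\varrho_\theta).\tag{3.3}
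$$

*Proof.* If $H=0$, both sides of (3.2) read $\theta\Phi<1$. Otherwise, the left side reads $\tanh(\theta|H|)<|H|/\Phi$, while the logarithmic mean of $\Phi\pm H$ is $|H|/\operatorname{artanh}(|H|/\Phi)$. This proves the equivalences.

Since $\Phi\ge|H|$, the argument of the logarithm in (2.7) is at most $\mathrm e^{-\theta|H|}\le1$. It is at least $1-u$, where $u:=\theta\Phi\operatorname{tanhc}(\theta H)\le\min(\theta\Phi,\varrho_\theta)$. Integration gives (3.3). ∎

The function $\Phi\operatorname{tanhc}(\theta H)$ is continuous and vanishes at infinity. Hence (2.8) holds as soon as the inequalities in (3.2) hold at every frequency.

## 4. A sum rule for scalar criterion processes

By Lemma 3.2, a large $\theta$ requires $S(\lambda)$ and $S(-\lambda)$ to differ by an exponentially large factor wherever $H\neq0$. A system of finite order has a limited amount of such asymmetry. For $r=1$, put

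$$
n_F:=\begin{cases}n+\nu-1&\text{if }F(0)\ne0,\\ n+\nu-2&\text{if }F(0)=0.\end{cases}
$$

**Lemma 4.1.** *If $r=1$, the controller is stabilizing and $F\not\equiv0$, then*

$$
\int_0^\infty\operatorname{artanh}\frac{|H|}\Phi\,\frac{\mathrm d\lambda}\lambda\le\frac{\pi^2}2n_F,\qquad
\int_0^\infty\frac{|H|}\Phi\,\frac{\mathrm d\lambda}\lambda\le\pi n_F.\tag{4.1}
$$

*Proof.* The function $S(\lambda)|\det(i\lambda I-\mathcal A)|^2$ is a nonzero nonnegative polynomial of degree at most $2(n+\nu-1)$. It is therefore a positive multiple of $\prod_j|\lambda+z_j|^2$, with at most $n+\nu-1$ complex numbers $z_j$. One of them is zero if $F(0)=0$, so at most $n_F$ are nonzero. The modulus of the determinant is even in $\lambda$. Hence, for almost all $\lambda>0$,

$$
\operatorname{artanh}\frac{|H|}\Phi=\frac12\Big|\ln\frac{S(\lambda)}{S(-\lambda)}\Big|
=\Big|\sum_j\operatorname{artanh}\frac{2\lambda\operatorname{Re}z_j}{\lambda^2+|z_j|^2}\Big|
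\le\sum_j\operatorname{artanh}\frac{2\lambda|z_j|}{\lambda^2+|z_j|^2}.
$$

By scaling, each nonzero $z_j$ contributes Newman's integral $\int_0^\infty\ln\big|\frac{1+\lambda}{1-\lambda}\big|\frac{\mathrm d\lambda}\lambda=\frac{\pi^2}2$. This gives the first bound. The second follows from the subadditivity of $\tanh$ on $[0,\infty)$ and from $\int_0^\infty\frac{2\,\mathrm d\lambda}{1+\lambda^2}=\pi$. ∎

The CCRs, on the other hand, prevent $H$ from being small at all frequencies.

**Theorem 4.2.** *Suppose $r=1$, and a stabilizing controller has $\varrho_\theta\le1$. Then the closed-loop susceptibility $\chi(s):=\mathcal C(sI-\mathcal A)^{-1}\Theta\mathcal C^{\mathrm T}$ satisfies*

$$
\theta|\chi(s)|<\frac\pi2n_F\qquad\text{for all real }s\ge0.\tag{4.2}
$$

*If $K=0$, the value $\chi(s)$ is the same for all stabilizing controllers in either of the following cases:*

*(i) a row $v$ satisfies $v(sI-A)=N$ and $vE=0$, and then $\chi(s)=v\Theta_1N^{\mathrm T}$;*

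*(ii) a column $u$ satisfies $(sI-A)u=\Theta_1N^{\mathrm T}$ and $Cu=0$, and then $\chi(s)=Nu$.*

*Proof.* Apply the Plancherel theorem to the odd functions $\Lambda(t)$ and $\operatorname{sign}(t)\mathrm e^{-s|t|}$. By (2.6), this gives

$$
\chi(s)=\int_0^\infty\mathrm e^{-st}\Lambda(t)\,\mathrm dt=-\frac1\pi\int_0^\infty\frac{\lambda H(\lambda)}{\lambda^2+s^2}\,\mathrm d\lambda\tag{4.3}
$$

for $s>0$. Since $H(\lambda)/\lambda$ is integrable, the identity extends to $s=0$.

If $H\equiv0$, then (4.2) is trivial. Otherwise, Lemma 3.2 gives $\theta|H|\le\operatorname{artanh}(|H|/\Phi)$ almost everywhere. The inequality is strict for large $\lambda$, because $\Phi\to0$ and $H$ has finitely many zeros. Therefore, by (4.3) and (4.1),

$$
\theta|\chi(s)|\le\frac\theta\pi\int_0^\infty|H|\frac{\mathrm d\lambda}\lambda<\frac\pi2n_F .
$$

In case (i), $\begin{bmatrix}v&0\end{bmatrix}(sI-\mathcal A)=\mathcal C$. In case (ii), $(sI-\mathcal A)\begin{bmatrix}u\\0\end{bmatrix}=\Theta\mathcal C^{\mathrm T}$. These identities yield the stated values. ∎

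Cases (i) and (ii) describe a real nonnegative zero in the actuation path and the sensing path, respectively. The assumption $r=1$ cannot simply be dropped. A vacuum-driven cavity with both quadratures penalized has $F=I_2/(s+1)$, so that $\varrho_\theta=\tanh\theta<1$ for all $\theta$.

## 5. Coherent controllers for a free particle

Let $x=(q,p)^{\mathrm T}$ with $[q,p]=i$, so that $\Theta_1=\frac12\mathbf J$. In (2.2), take

$$
R_1=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad M_1=-L_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad D=I_2,
$$

and let $N=\begin{bmatrix}0&1\end{bmatrix}$, $K=0$. The plant and the criterion process are then

$$
\mathrm dq=p\,\mathrm dt,\quad \mathrm dp=\mathrm d\eta_2-\mathrm dw_2,\quad
\mathrm dy_1=2q\,\mathrm dt+\mathrm dw_1,\quad \mathrm dy_2=\mathrm dw_2,\quad Z=p.\tag{5.1}
$$

We first build a model OQHO with a suitable momentum spectrum, and then make the closed loop imitate it.

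Let $k\ge2$ be even. A *model* of order $k+2$ is an OQHO with a two-dimensional input and the matrices

$$
A_0=\begin{bmatrix}0&1&0\\\kappa&0&\ell\\\gamma&0&a_0\end{bmatrix},\qquad
B_0=\begin{bmatrix}0\\\beta\\b_0\end{bmatrix},\qquad
\Theta_0=\operatorname{diag}(\tfrac12\mathbf J,\Theta_3),\tag{5.2}
$$

with blocks of sizes $1,1,k$. We require that $A_0$ be Hurwitz, $\det\Theta_3\ne0$, and

$$
A_0\Theta_0+\Theta_0A_0^{\mathrm T}+B_0\mathbf JB_0^{\mathrm T}=0.\tag{5.3}
$$

The $(2,3)$ and $(3,3)$ blocks of this equation are

$$
\ell\Theta_3+\beta\mathbf Jb_0^{\mathrm T}-\tfrac12\gamma^{\mathrm T}=0,\qquad
a_0\Theta_3+\Theta_3a_0^{\mathrm T}+b_0\mathbf Jb_0^{\mathrm T}=0.\tag{5.4}
$$

We associate with a model the following polynomials of degree at most $k$:

$$
\mathsf a:=\det(sI-a_0),\quad
\mathsf b:=\mathsf a\,(\kappa+\ell(sI-a_0)^{-1}\gamma),\quad
\mathsf n=\begin{bmatrix}\mathsf n_1&\mathsf n_2\end{bmatrix}:=\mathsf a\,(\beta+\ell(sI-a_0)^{-1}b_0).
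$$

Then $\mathsf d:=\det(sI-A_0)=s^2\mathsf a-\mathsf b$. The transfer functions to the first two model variables are $\mathsf n/\mathsf d$ and $F_0:=s\mathsf n/\mathsf d$. We will also use the even polynomial

$$
\mathsf h(\lambda):=\frac2\lambda\operatorname{Im}\big(\mathsf n_1(i\lambda)\overline{\mathsf n_2(i\lambda)}\big),\tag{5.5}
$$

whose degree is at most $2k-2$.

**Lemma 5.1.** *Let $f$ be a polynomial of even degree $k\ge2$, all of whose coefficients are positive. Let $\mathsf u$ be a real even polynomial of degree at most $2k$ such that*

$$
\mathsf u(\lambda)\ge\operatorname{lm}(f(\lambda)^2,f(-\lambda)^2)\ \text{ on }\mathbb R,\qquad
\theta<\vartheta:=\frac1\pi\int_0^\infty\frac{f(\lambda)^2-f(-\lambda)^2}{\mathsf u(\lambda)}\frac{\mathrm d\lambda}\lambda.\tag{5.6}
$$

*Then there is a model of order $k+2$ for which $F_0$ satisfies (2.8), and $\mathsf h$ has degree $2k-2$ and no real zeros. If $\mathsf u(\lambda)=\frac12(f(\lambda)^2+f(-\lambda)^2)$, the model can be chosen so that also $\theta\|F_0\|_\infty^2<1$.*

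*Proof.* For $\delta>0$, put

$$
\mathsf u_\delta:=\lambda^2\mathsf u+\delta(1+\lambda^2)^{k+2},\qquad
\vartheta_\delta:=\frac1\pi\int_0^\infty\frac{\lambda(f(\lambda)^2-f(-\lambda)^2)}{\mathsf u_\delta(\lambda)}\,\mathrm d\lambda .
$$

Since $\vartheta_\delta\uparrow\vartheta$ as $\delta\downarrow0$, we can fix $\delta$ with $\vartheta_\delta>\theta$. Let $\mathsf d$ be a real Hurwitz polynomial of degree $k+2$ with $|\mathsf d(i\lambda)|^2=\vartheta_\delta\mathsf u_\delta(\lambda)$. Define real polynomials by $\mathsf n_1(s)+i\mathsf n_2(s):=f(-is)$, and put $F_0:=s\mathsf n/\mathsf d$.

For a row $\begin{bmatrix}F_1&F_2\end{bmatrix}$, the definitions (2.5) give $H=2\operatorname{Im}(F_1\overline{F_2})$ and $S=|F_1+iF_2|^2$. The functions $S_0,H_0$ associated with $F_0$ therefore satisfy

$$
S_0(\lambda)=\frac{\lambda^2f(\lambda)^2}{\vartheta_\delta\mathsf u_\delta(\lambda)},\qquad
\operatorname{lm}(S_0(\lambda),S_0(-\lambda))\le\frac1{\vartheta_\delta}<\frac1\theta,\qquad
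\int_0^\infty H_0\frac{\mathrm d\lambda}\lambda=\frac\pi2.\tag{5.7}
$$

By Lemma 3.2, $F_0$ satisfies (2.8). If $\mathsf u$ is the arithmetic mean, then $\|F_0\|_\infty^2\le1/\vartheta_\delta$. Also, $\lambda\mathsf h$ is the odd part of $f^2$, so the coefficients of $1,\lambda^2,\dots,\lambda^{2k-2}$ in $\mathsf h$ are positive.

Write $\mathsf n/\mathsf d=C_0(sI-A_0)^{-1}B_0$ in the observer canonical form of order $k+2$, with $C_0=\begin{bmatrix}1&0&\cdots&0\end{bmatrix}$. Since $\deg\mathsf n\le k$, we have $C_0B_0=0$, and $F_0$ has the realization $(A_0,B_0,C_0A_0)$. Define $\Theta_0$ by (5.3). The identity (4.3) uses only stability and this Lyapunov equation. At $s=0$, together with (5.7), it gives

$$
C_0\Theta_0A_0^{\mathrm T}C_0^{\mathrm T}=\tfrac12.\tag{5.8}
$$

We next make $\Theta_0$ nonsingular. Its determinant is a rational function on the linear space of pairs $(A_0,B_0)$ with $C_0B_0=0$. This function is not identically zero. Indeed, take a controllable single-input pair $(\hat A,\hat B)$ of order $k/2+1$, with $\hat A$ Hurwitz and the first entry of $\hat B$ zero. For $(\hat A\otimes I_2,\hat B\otimes I_2)$, the solution of (5.3) is $\hat P\otimes\mathbf J$, where $\hat P\succ0$ is the controllability Gramian.

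Thus an arbitrarily small perturbation within this space gives $\det\Theta_0\ne0$. Multiplying $B_0$ by a scalar close to $1$ then restores (5.8). Stability, the strict inequalities for $F_0$ and the positivity of the $k$ coefficients of $\mathsf h$ all survive.

Finally, change the state coordinates to $C_0$, $C_0A_0$ and a basis of the rows which annihilate both $\Theta_0C_0^{\mathrm T}$ and $\Theta_0A_0^{\mathrm T}C_0^{\mathrm T}$. By (5.8), this brings $\Theta_0$ and the first rows of $A_0,B_0$ to the form (5.2). The first row of (5.3) then forces the remaining entries in the second column of $A_0$ to vanish. ∎

Given a model and $\epsilon>0$, consider the controller of order $\nu=k+2$ with $m_2=4$ and

$$
\begin{gathered}
a=\begin{bmatrix}-\frac1\epsilon&0&0\\0&-\frac1\epsilon&\epsilon^{3/2}\ell\\0&0&\epsilon a_0\end{bmatrix},\quad
b=\begin{bmatrix}-1&0&0\\0&-1&\epsilon\beta\\0&0&\epsilon^{1/2}b_0\end{bmatrix},\quad
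e=\begin{bmatrix}1&0\\\frac12\epsilon^2\kappa&1\\\frac12\epsilon^{3/2}\gamma&0\end{bmatrix},\\
c=\tfrac1\epsilon\begin{bmatrix}I_2&0\end{bmatrix},\qquad
d=\begin{bmatrix}I_2&0\end{bmatrix},\qquad
\Theta_2=\operatorname{diag}(\epsilon\mathbf J,\Theta_3).
\end{gathered}\tag{5.9}
$$

Its first mode is a fast cavity, which passes $y_2$ to the actuator and so cancels the back-action $w_2$. Its other modes are a slowed copy of the last $k$ model variables.

**Lemma 5.2.** *The controller (5.9) satisfies (2.3) and stabilizes the plant (5.1) for all small $\epsilon>0$. As $\epsilon\to0$,*

$$
\sup_{\lambda\in\mathbb R}\big\|F(i\epsilon\lambda)-\begin{bmatrix}0_{1\times4}&F_0(i\lambda)\end{bmatrix}\big\|=O(\epsilon),\qquad \Upsilon_*=O(\epsilon).\tag{5.10}
$$

*If $\mathsf h$ has degree $2k-2$ and no real zeros, then (2.9) holds for all small $\epsilon>0$.*

*Proof.* The first expression in (2.3) is antisymmetric. Its $(1,2)$ entry is $-1-1+1+1=0$, and every term of its $(1,3)$ block vanishes. Its $(2,3)$ and $(3,3)$ blocks are the left-hand sides of (5.4), multiplied by $\epsilon^{3/2}$ and $\epsilon$. Also, $c\Theta_2=\begin{bmatrix}\mathbf J&0\end{bmatrix}=-dJ_2b^{\mathrm T}$. This proves (2.3).

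Take Laplace transforms at the point $\epsilon s$, and denote the transforms of the field increments by the same letters as the fields. The plant gives $p=\epsilon sq$ and $\eta_2-w_2=\epsilon^2s^2q$. The controller gives

$$
(1+\epsilon^2s)(\eta_2-w_2)=\epsilon^2\frac{\mathsf b}{\mathsf a}\Big(q+\frac{w_1}2\Big)+\epsilon\frac{\mathsf n}{\mathsf a}\begin{bmatrix}\omega_3\\\omega_4\end{bmatrix}+\epsilon^2s(\omega_2-w_2).
$$

Eliminating $q$, we obtain

$$
F(\epsilon s)=\frac s{\mathsf d_\epsilon}\begin{bmatrix}\frac\epsilon2\mathsf b&-\epsilon s\mathsf a&0&\epsilon s\mathsf a&\mathsf n_1&\mathsf n_2\end{bmatrix},\qquad
\mathsf d_\epsilon:=(1+\epsilon^2s)s^2\mathsf a-\mathsf b.\tag{5.11}
$$

By the Schur determinant formula, $\det(\epsilon sI-\mathcal A)$ is a constant multiple of $(1+\epsilon^2s)\mathsf d_\epsilon(s)$.

The functions $s\mathsf b/\mathsf d$, $s^2\mathsf a/\mathsf d$ and $sF_0$ are bounded in the closed right half-plane. Uniformly there,

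$$
\mathsf d_\epsilon=(1+\epsilon^2s)\mathsf d+\epsilon^2s\mathsf b=(1+\epsilon^2s)\,\mathsf d\,(1+O(\epsilon^2)).
$$

This proves stability and, with (5.11), the first relation in (5.10). It also gives

$$
\Upsilon_*=\frac\epsilon{4\pi}\int_{\mathbb R}\|F(i\epsilon\lambda)\|^2\mathrm d\lambda
\le O(\epsilon)\int_{\mathbb R}\Big(\|F_0(i\lambda)\|^2+\frac{\epsilon^2}{1+\epsilon^4\lambda^2}\Big)\mathrm d\lambda=O(\epsilon).
$$

Lastly, (5.11) yields

$$
H(\epsilon\lambda)=\frac{\lambda^3}{|\mathsf d_\epsilon(i\lambda)|^2}\Big(\mathsf h(\lambda)+\epsilon^2\operatorname{Re}\big(\mathsf b(i\lambda)\overline{\mathsf a(i\lambda)}\big)\Big).
$$

The polynomial in parentheses has degree at most $2k$. For small $\epsilon$, Rouché's theorem gives it $2k-2$ nonreal zeros near those of $\mathsf h$. Hence $H$ has a multiple zero at the origin and at most five real zeros, counted with multiplicity. Lemma B.1 now gives (2.9). ∎

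## 6. Minimal controller order

The following theorem combines the sum rule with the above construction.

**Theorem 6.1.** *Consider the plant and criterion (5.1), with $\theta>0$ and an even $\nu\ge2$.*

*(a) If $\theta\ge\pi\nu$, then every stabilizing controller of order $\nu$, with any number of noise channels, has $\varrho_\theta>1$, and $\Xi_{\theta,T}=+\infty$ for all sufficiently large $T$.*

*(b) If $\theta<\pi(\nu-6)$, then there are admissible controllers of order $\nu$ with $m_2=4$, and the infimum of $\Upsilon_\theta$ over them is zero.*

*(c) If $\theta<2(\nu-2)$, then the conclusion of (b) holds, and the infimum of $\sup_{T>0}\frac1T\ln\Xi_{\theta,T}$ over these controllers is also zero.*

*In particular, the least order $\nu_{\min}(\theta)$ of an admissible controller, and likewise that of a feasible controller, satisfies*

$$
\frac\theta\pi<\nu_{\min}(\theta)\le\frac\theta\pi+8\qquad\text{for all }\theta>0.\tag{6.1}
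$$

*Proof.* (a) The row $v=\begin{bmatrix}-1&0\end{bmatrix}$ satisfies $-vA=N$ and $vE=vB=0$. By case (i) of Theorem 4.2, every stabilizing controller has $\chi(0)=v\Theta_1N^{\mathrm T}=-\frac12$. Also, $F(0)=\begin{bmatrix}v&0\end{bmatrix}\mathcal B=0$, so $n_F=\nu$. By (4.2), $\varrho_\theta\le1$ would imply $\theta<\pi\nu$. Hence $\varrho_\theta>1$, and Lemma 3.1(i) applies.

For (b) and (c), put $k:=\nu-2$. Suppose $f,\mathsf u$ satisfy the conditions of Lemma 5.1. By Lemma 5.2, the controllers (5.9) are admissible for small $\epsilon$, and their $\varrho_\theta$ converges to that of $F_0$, which is less than $1$. Then (3.3) and (5.10) give $0\le\Upsilon_\theta=O(\epsilon)$. It remains to choose $f$ and $\mathsf u$.

(c) Use geometrically spaced zeros, as in [10]. For $R>1$, let $f(\lambda):=\prod_{j=1}^k(\lambda+R^j)$ and $\mathsf u(\lambda):=\frac12(f(\lambda)^2+f(-\lambda)^2)$. Then

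$$
\vartheta=\frac2\pi\int_0^\infty\tanh\Big(\sum_{j=1}^k\operatorname{artanh}\frac{2\lambda R^j}{\lambda^2+R^{2j}}\Big)\frac{\mathrm d\lambda}\lambda
\ge\frac{2k}\pi\int_{R^{-1/2}}^{R^{1/2}}\frac{2\,\mathrm d\lambda}{1+\lambda^2},
$$

where we have kept only the $j$th term on the interval $[R^{j-1/2},R^{j+1/2}]$. The right-hand side tends to $2k>\theta$ as $R\to\infty$, so (5.6) holds for large $R$. In this case, Lemma 5.1 also provides $\theta\|F_0\|_\infty^2<1$. Lemma 3.1(ii) and (5.10) then give $0\le\sup_T\frac1T\ln\Xi_{\theta,T}=O(\epsilon)$.

(b) If $k<10$, then $\pi(k-4)<2k$, and (c) applies. For $k\ge10$, take the polynomial $\mathsf p$ from Lemma A.1 and put

$$
f(\lambda):=(1+\lambda)^k,\qquad z:=\Big(\frac{1-\lambda}{1+\lambda}\Big)^2,\qquad
\mathsf u(\lambda):=\frac1k(1+\lambda)^{2k}\mathsf p(z).
$$

Then $\mathsf u$ is a polynomial of degree at most $2k$, and it is even because $z^k\mathsf p(1/z)=\mathsf p(z)$. By (A.1),

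$$
\operatorname{lm}(f(\lambda)^2,f(-\lambda)^2)=(1+\lambda)^{2k}\,\frac{z^k-1}{k\ln z}\le\mathsf u(\lambda).
$$

The substitution $x=|1-\lambda|/(1+\lambda)$ maps each of $(0,1)$ and $(1,\infty)$ onto $(0,1)$, with $|\mathrm d\lambda/\lambda|=2\,\mathrm dx/(1-x^2)$. Hence (A.2) gives

$$
\vartheta=\frac{4k}\pi\int_0^1\frac{1-x^{2k}}{(1-x^2)\mathsf p(x^2)}\,\mathrm dx\ge\pi(k-4)=\pi(\nu-6)>\theta .
$$

Finally, (6.1) follows from (a) and (b), since the least even integer above $\theta/\pi+6$ is at most $\theta/\pi+8$. ∎

Letting $\nu\to\infty$ in (b) shows that the constant $\pi/2$ in (4.2) cannot be reduced.

The theorem also limits the use of mean square designs for risk-sensitive control. By Lemmas 5.1 and 5.2 with $k=2$, controllers of order $4$ make $\Upsilon_*$ arbitrarily small. They therefore approach the infimum, over all orders, of every weighted CQLQG cost from [14, Section 6] with a bounded positive semi-definite weight. Yet none of them is feasible when $\theta\ge4\pi$. More generally, for $\theta\ge\pi\nu$, the fixed-order iterations of [14] have no feasible starting point for this plant.

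*Remark 6.2.* For the plant (5.1), the identity (4.3) and the second bound in (4.1) give $\frac\pi2\le\pi\nu\|F\|_\infty^2$. Together with the proof of (c), this yields

$$
\frac1{2\nu}\le\inf\|F\|_\infty^2\le\frac1{2(\nu-2)},\qquad\nu\ge4,
$$

where the infimum is over stabilizing controllers of order $\nu$. This does not conflict with [6], because $F$ includes the controller's own noise. Thus the sufficient condition $\theta\|F\|_\infty^2<1$ requires an order asymptotic to $\theta/2$. The commutator factor in (2.8) lowers it to $\theta/\pi$.

## 7. Order bounds on an open set of problems

The plant (5.1) has a special structure and no control penalty. We now show that the need for a large order does not depend on these features.

Fix $n=m_1=p_1=p_2=2$, $\Theta_1=\frac12\mathbf J$, $D=I_2$ and any $r\ge1$. A problem is then specified by the data $\mathcal D=(R_1,M_1,L_1,N,K)$. Let $\mathcal D_0$ have

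$$
R_1=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad M_1=0,\qquad L_1=\mathbf J,\qquad K=0,
$$

with the first row of $N$ equal to $\begin{bmatrix}0&1\end{bmatrix}$ and its other rows zero. By (2.2), this is a damped oscillator with $A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix}$, $E=I_2$ and $B=C=0$.

**Theorem 7.1.** *For every $\theta>0$, there is a neighbourhood of $\mathcal D_0$, depending on $\theta$, in which each problem has the following properties.*

*(a) It has a feasible controller of order at most $\theta+3$.*

*(b) Every stabilizing controller of order $\nu<\theta/\pi-1$ has $\varrho_\theta>1$, and hence an infinite QEF over all sufficiently long horizons.*

*Proof.* (a) Feasibility of a fixed controller is an open condition on $\mathcal D$. It therefore suffices to treat $\mathcal D_0$, where the zero components of $Z$ can be discarded.

For $\alpha,\beta>0$, the one-mode system with

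$$
a=-\operatorname{diag}(\beta,\alpha),\quad b=-I_2,\quad c=(\alpha+\beta)I_2,\quad d=I_2,\quad e=0,\quad \Theta_2=\frac{\mathbf J}{\alpha+\beta}
$$

satisfies (2.3). Its transfer function from $\omega$ to $\eta$ is $\operatorname{diag}\big(\frac{s-\alpha}{s+\beta},\frac{s-\beta}{s+\alpha}\big)$. A series connection [4] of such systems is a stabilizing controller with the transfer function $\operatorname{diag}(\mu(s),1/\mu(-s))$, where $\mu(s)=\prod_j\frac{s-\alpha_j}{s+\beta_j}$. The plant transfer function from $\eta$ to $Z$ is $\begin{bmatrix}-1&s\end{bmatrix}/(s+1)^2$, so

$$
\Phi=\frac{|\mu(i\lambda)|^2+\lambda^2|\mu(i\lambda)|^{-2}}{(1+\lambda^2)^2},\qquad H=h(\lambda):=\frac{2\lambda}{(1+\lambda^2)^2}.\tag{7.1}
$$

Let $k$ be the least odd integer above $\theta$. The zeros of $(1+\lambda)^k\pm(1-\lambda)^k$ are purely imaginary, whence

$$
\psi(\lambda):=\lambda\,\frac{(1+\lambda)^k+(1-\lambda)^k}{(1+\lambda)^k-(1-\lambda)^k}=k\prod_{j=1}^{(k-1)/2}\frac{\lambda^2+\alpha_j^2}{\lambda^2+\beta_j^2}
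$$

for some $\alpha_j,\beta_j>0$. Use these pairs and one more pair $(\alpha,\beta)=(\sqrt k\,\tau,\tau)$. The resulting order is $k+1\le\theta+3$.

As $\tau\to\infty$, $|\mu|^2\to\psi$ locally uniformly, while $|\mu|^{\pm2}$ remain uniformly bounded. Thus $\Phi$ converges uniformly to the function $\Phi_\infty$ obtained by replacing $|\mu|^2$ with $\psi$ in (7.1). Now

$$
\frac{\Phi_\infty+h}{\Phi_\infty-h}=\Big(\frac{\psi+\lambda}{\psi-\lambda}\Big)^2=\Big(\frac{1+\lambda}{1-\lambda}\Big)^{2k},
\qquad\text{so}\qquad
\operatorname{artanh}\frac{|h|}{\Phi_\infty}=k\operatorname{artanh}\frac{2|\lambda|}{1+\lambda^2}\ge k|h|.
$$

Also, $\Phi_\infty(0)=1/k$. Since $k>\theta$, Lemma 3.2 shows that (2.8) holds in the limit, and hence for large $\tau$.

(b) Only finitely many orders are involved. If the claim fails, there are a fixed $\nu<\theta/\pi-1$, a sequence of data converging to $\mathcal D_0$, and stabilizing controllers of order $\nu$ with $\varrho_\theta\le1$. Fix $\lambda>0$ and put $s=i\lambda$. All limits below are taken along this sequence.

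Let $\begin{bmatrix}G_{11}&G_{12}\end{bmatrix}$ be the first block row of $(sI-\mathcal A)^{-1}$. The transfer function to $x$ is $F_x:=\begin{bmatrix}G_{11}&G_{12}\end{bmatrix}\mathcal B$, and its $w$-block is $F_{xw}=G_{11}B+G_{12}e$. The identity $G_{11}(sI-A)-G_{12}eC=I$ and the equation (2.4) give

$$
G_{11}=(I+F_{xw}C)(sI-A+BC)^{-1},\qquad F_xJF_x^*=G_{11}\Theta_1+\Theta_1G_{11}^*.\tag{7.2}
$$

Solving the plant equation for $c\xi$, we obtain

$$
F=\tilde NF_x-KE^{-1}\begin{bmatrix}B&Ed\end{bmatrix}=\tilde NF_x+o(1),\qquad \tilde N:=N+KE^{-1}(sI-A).
$$

Since $C\to0$, the first equality in (7.2) shows that $\tilde NG_{11}$ differs from the value of $N(sI-A)^{-1}$ at $\mathcal D_0$ by $o(1)(1+\|F\|)$. The second equality then gives

$$
\|H-\operatorname{diag}(h,0,\dots,0)\|\le o(1)(1+\|F\|).\tag{7.3}
$$

On the other hand, $\varrho_\theta\le1$ implies

$$
\Phi\preceq(\theta\operatorname{tanhc}(\theta H))^{-1}.\tag{7.4}
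$$

Since $u\coth u\le1+|u|$, it follows that $\|F\|^2\le\|H\|+1/\theta$. Together with (7.3), this shows that $\|F\|$ stays bounded at the chosen frequency, so $H\to\operatorname{diag}(h,0,\dots,0)$. By (7.4), $\limsup\Phi_{11}\le h\coth(\theta h)$, and therefore

$$
\liminf\operatorname{artanh}\frac{|H_{11}(\lambda)|}{\Phi_{11}(\lambda)}\ge\theta h(\lambda)\qquad\text{for every }\lambda>0 .
$$

Apply Lemma 4.1 to the first component of $Z$. By Fatou's lemma,

$$
\frac{\pi\theta}2=\theta\int_0^\infty h\,\frac{\mathrm d\lambda}\lambda\le\frac{\pi^2}2(\nu+1),
$$

which contradicts the choice of $\nu$. The assertion about the QEF follows from Lemma 3.1(i). ∎

For $r=4$, the neighbourhood contains problems with nonsingular $B,C,E$ and the conventional penalty $x^{\mathrm T}\Pi_1x+(c\xi)^{\mathrm T}\Pi_2(c\xi)$, where $\Pi_1,\Pi_2\succ0$. Part (a) concerns stability and (2.8) only. It does not assert (2.9) or the finiteness of $\Xi_{\theta,T}$.

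## 8. Conclusion

We have shown that controller order is a real obstruction to feasibility in quadratic-exponential coherent control. For a scalar criterion, the spectral constraint requires an asymmetry of the quantum spectrum proportional to $\theta$, and each dynamic variable supplies only a bounded amount of it. For the free particle, the resulting lower bound is attained to within four modes. Bounds linear in $\theta$ also hold on $\theta$-dependent open sets of problems. A general synthesis procedure must therefore treat the order as a design variable.

One constant remains undetermined. For the free particle, the least order which keeps $\Xi_{\theta,T}$ finite for every $T$ lies between $\theta/\pi$ and $\theta/2+4$, and we have not found its exact asymptotic slope.

## Appendix A. A polynomial majorant of the logarithmic mean

The construction below applies Hermite interpolation and the Cauchy formula for its remainder to a function with a logarithmic branch cut.

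**Lemma A.1.** *For every even $k\ge10$, there is a real polynomial $\mathsf p$ of degree at most $k$ such that*

$$
z^k\mathsf p(1/z)=\mathsf p(z)\ge g(z):=\frac{z^k-1}{\ln z},\qquad z>0,\tag{A.1}
$$

$$
\mathcal I(\mathsf p):=4\int_0^1\frac{1-x^{2k}}{(1-x^2)\mathsf p(x^2)}\,\mathrm dx\ge\pi^2\Big(1-\frac4k\Big).\tag{A.2}
$$

*Proof.* Put $M:=k/2$ and $j:=\lfloor(M-1)/2\rfloor\ge2$, and define a polynomial of degree $M$ by

$$
\varpi(z):=(1-z)^{M-j}\sum_{l=0}^j\binom{2j}{2l}(-z)^l .
$$

Then $\varpi(x^2)=(1-x^2)^{M-j}(1+x^2)^j\cos(2j\arctan x)$. Hence all zeros of $\varpi$ are positive and, since $M-j\ge j+1$,

$$
|\varpi(z)|\le1-z\quad(0\le z\le1),\qquad t^M\varpi(-1/t)=\varpi(-t).\tag{A.3}
$$

Write $\sigma_l(t):=1+t+\dots+t^{l-1}$.

*Construction.* Since $k$ is even, $(z^k-1)/(1+z)$ is a polynomial. The function $g(z)/(1+z)$ is analytic off $(-\infty,0]$, with the boundary values $-\sigma_k(t)/(\ln t\pm i\pi)$ at $z=-t\pm i0$. Let $\mathsf p_1$ be its Hermite interpolant of degree less than $k$ at the $k$ zeros of $\varpi^2$, and put $\mathsf p:=(1+z)\mathsf p_1$.

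The quotient $(g/(1+z)-\mathsf p_1)/\varpi^2$ is analytic off the cut, bounded near $0$, and $O(1/|z|)$ at infinity. Its jump at $-t$ is $2\pi i\,m(t)$, where

$$
m(t):=\frac{\sigma_k(t)}{\varpi(-t)^2(\pi^2+\ln^2t)}>0,\qquad m(1/t)=t\,m(t).
$$

By the Cauchy formula, the quotient equals $-\int_0^\infty\frac{m(t)}{t+z}\mathrm dt$. Substituting $t\mapsto1/t$ on $(1,\infty)$, we obtain

$$
\mathsf p(z)-g(z)=(1+z)\varpi(z)^2\int_0^1m(t)\Big(\frac1{t+z}+\frac1{1+tz}\Big)\mathrm dt\ge0,\qquad z>0.\tag{A.4}
$$

Both $g$ and the right-hand side are invariant under $u(z)\mapsto z^ku(1/z)$. This proves (A.1).

*Error estimate.* We have $\mathcal I(g)=8\int_0^1\frac{\ln(1/x)}{1-x^2}\mathrm dx=\pi^2$. With $z=x^2$, the inequality $\frac1g-\frac1{\mathsf p}\le\frac{\mathsf p-g}{g^2}$ gives

$$
\pi^2-\mathcal I(\mathsf p)\le4\int_0^1\frac{(\mathsf p(z)-g(z))\ln^2z}{(1-z)(1-z^k)}\,\mathrm dx .
$$

By (A.3), $(1+z)\varpi(z)^2\le(1-z)(1-z^k)$ on $[0,1]$. Furthermore,

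$$
\int_0^1\Big(\frac{\ln^2(x^2)}{t+x^2}+\frac{\ln^2(x^2)}{1+tx^2}\Big)\mathrm dx=\int_0^\infty\frac{\ln^2(x^2)}{t+x^2}\,\mathrm dx=\frac{\pi(\pi^2+\ln^2t)}{2\sqrt t},
$$

because $\int_0^\infty\frac{\ln^lx}{1+x^2}\mathrm dx$ equals $\frac\pi2$, $0$, $\frac{\pi^3}8$ for $l=0,1,2$. Substitution of (A.4) therefore yields

$$
\pi^2-\mathcal I(\mathsf p)\le2\pi\int_0^1\frac{\sigma_k(t)}{\varpi(-t)^2}\frac{\mathrm dt}{\sqrt t}.\tag{A.5}
$$

The polynomial $\varpi(-t)=\sum_{l=0}^Mc_lt^l$ has only negative zeros, so its coefficients are log-concave by Newton's inequalities. They are symmetric by (A.3). Hence $c_l\ge c_1$ for $1\le l\le M-1$, while $c_0=1$ and $c_1=M+2j(j-1)$.

The number $c_1-1$ equals $2j^2$ if $M=2j+1$, and $2j^2+1$ if $M=2j+2$. In both cases it is at least $M^2/4$, since $j\ge2$. Thus, for $0\le t\le1$,

$$
\varpi(-t)\ge1+c_1(t+\dots+t^{M-1})\ge\Big(1+\frac{M^2}4t\Big)\sigma_{M-1}(t).
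$$

Also, since $M\ge5$,

$$
\sigma_k(t)\le(1+t^{M-1}+t^{2M-2})\,\sigma_{M-1}(t)\le\sigma_{M-1}(t)^2 .
$$

The right-hand side of (A.5) is therefore at most

$$
2\pi\int_0^\infty\frac{\mathrm dt}{\sqrt t\,(1+M^2t/4)^2}=\frac{2\pi^2}M=\frac{4\pi^2}k,
$$

which proves (A.2). ∎

## Appendix B. A test for complete noncommutativity

For a scalar criterion, $H$ always vanishes at the origin, so the condition (2.9) needs a separate argument.

**Lemma B.1.** *Let $r=1$, and let the controller be stabilizing. Suppose $H$ has at most five real zeros, counted with multiplicity, and $\lambda=0$ is a multiple zero. Then (2.9) holds.*

*Proof.* Write the Laplace transform of $\Lambda$ as $\chi=\mathsf v/\mathsf q$ in lowest terms, with $\mathsf q$ Hurwitz of degree $l$. At $s=i\lambda$,

$$
iH(\lambda)=\chi(s)-\chi(-s)=\frac{\mathsf m(s)}{\mathsf q(s)\mathsf q(-s)},
$$

where $\mathsf m$ is a nonzero odd polynomial. Since $\Lambda(0)=0$, we have $\chi=O(s^{-2})$ at infinity. Thus $\deg\mathsf m=2l-\rho$ with $\rho\ge3$. By symmetry, $\mathsf m$ has at least $(2l-\rho-5)/2\ge l-\rho-1$ zeros in each of the open left and right half-planes.

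Let $0\ne\varphi\in\ker\mathcal L_T$, extended by zero outside $[0,T]$, and let $\hat\varphi$ be its Laplace transform. The convolution $\Lambda*\varphi$ vanishes on $[0,T]$. It is annihilated by $\mathsf q(\mathrm d/\mathrm dt)$ for $t>T$ and by $\mathsf q(-\mathrm d/\mathrm dt)$ for $t<0$. Its two-sided transform is therefore $\alpha(s)/\mathsf q(-s)+\mathrm e^{-sT}\beta(s)/\mathsf q(s)$ for some polynomials $\alpha,\beta$. Consequently,

$$
\mathsf m(s)\hat\varphi(s)=\alpha(s)\mathsf q(s)+\mathrm e^{-sT}\beta(s)\mathsf q(-s),\qquad s\in\mathbb C,\tag{B.1}
$$

and $(\alpha,\beta)\ne0$. Since $\hat\varphi(s)\to0$ as $s\to+\infty$, and $\mathrm e^{sT}\hat\varphi(s)\to0$ as $s\to-\infty$, both $\alpha$ and $\beta$ have degree less than $l-\rho$.

Suppose such $\varphi$ exist along a sequence $T\to\infty$. Normalize the coefficient vectors of $(\alpha,\beta)$ to unit length, and pass to a subsequence with a limit $(\alpha_*,\beta_*)\ne0$. The right-hand side of (B.1) vanishes at the zeros of $\mathsf m$, with their multiplicities.

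In the open right half-plane, $\mathrm e^{-sT}$ and its derivatives tend to zero, while $\mathsf q(s)\ne0$. Hence $\alpha_*$ has at least $l-\rho-1$ zeros there. Multiplying (B.1) by $\mathrm e^{sT}$ gives the same conclusion for $\beta_*$ in the left half-plane.

At the origin, the vanishing of the right-hand side of (B.1) and of its derivative gives $\alpha(0)+\beta(0)=0$ and $T\beta(0)=O(1)$. Thus $\alpha_*(0)=\beta_*(0)=0$. Each of $\alpha_*,\beta_*$ now has at least $l-\rho$ zeros and degree less than $l-\rho$. Both must vanish identically, which is a contradiction. ∎
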